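# Convergence of Extended Distributed Learning Automata: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mollakhalili Meybodi and Meybodi introduced extended distributed learning automata (eDLA) to find the optimal sub-graph of a stochastic graph. Their main theorem asserts convergence to the optimum almost surely, or with probability close to 1 for a small learning rate. As stated, it is false in both readings: on a graph with 13 vertices, the probability of convergence to the shortest path tends to 0 with the learning rate. This paper turns two assumptions of the original argument into hypotheses and gives a short proof of the corrected theorem, using two moments of a single update. The proof allows variable action sets and the dynamic threshold. With a harmonic learning rate it also gives almost sure convergence. Examples show that neither hypothesis can be dropped.

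## 1 Introduction

A learning automaton chooses actions at random and shifts probability toward those that are rewarded [9]. Beigy and Meybodi [1] placed such automata at the vertices of a graph to search for stochastic shortest paths. Mollakhalili Meybodi and Meybodi [8] generalized the order in which the automata act, obtaining the eDLA, and claimed that it converges to the optimal sub-graph [8, Theorem 1]. Their argument expands the probability of that sub-graph over all its competitors, identifies absorbing states, and bounds the solution of a functional equation by the method of Norman [10] and of Lakshmivarahan and Thathachar [4].

That claim cannot be proved at its stated strength, because it is false. The proof of Lemma 2 in [8] asserts that each optimal edge is eventually penalized less often than the other edges at its vertex, and this does not follow from optimality. We assume this inequality, with a uniform gap. We also make explicit the assumption that each automaton has a single correct action. The conclusion then follows by treating one automaton at a time and adding their probabilities of error. No product is expanded, and no Markov property or functional equation is needed.

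The ingredients have a history. The exponential test function comes from [4, 10], and estimating it by a conditional second moment is standard in martingale theory [3]. For one automaton with two actions, Lamberton, Pagès and Tarrès [6] proved that a constant rate fails with positive probability and that a harmonic rate succeeds almost surely. Our use of Lévy's zero-one law follows their approach, as described in [5]. Oyarzun and Ruf [11] treat both small and shrinking steps for general sequences in $[0,1]$, and Lemma 1 below is a result of the same kind. It is also known that the stable points of a team of automata are Nash equilibria [12], which need not be global optima. The contributions here are the short argument for the whole network and the counterexamples to the claim of [8].

Section 2 recalls stochastic graphs and learning automata. Section 3 describes the algorithm and the two hypotheses. Section 4 proves convergence, Section 5 gives the counterexamples, and Section 6 concludes.

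## 2 Stochastic Graphs and Learning Automata

### 2.1 Stochastic graph

A stochastic graph is a finite graph whose edges have positive random weights with finite means. The weight of a sub-graph $s$ is the sum of its edge weights, and $\mu_s$ denotes its mean. Each sample is drawn independently of the past. Within a given family, such as paths or spanning trees, the sub-graph of least mean weight is called optimal.

### 2.2 Variable action set learning automaton

An automaton keeps a probability vector $p$, with positive entries, on a finite set of actions. When offered a non-empty set $U$ of actions, it chooses $l\in U$ with probability $p_l/K$, where $K=\sum_{l\in U}p_l$. It then receives $R=1$ (reward) or $R=0$ (penalty). The linear reward-inaction scheme with rate $a\in(0,1)$, including the scaling and rescaling of [13], is

$$
p_l'=p_l+aR\,\bigl(K\,\mathbf 1\{l\text{ is chosen}\}-p_l\bigr),\qquad l\in U. \tag{1}
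$$

Entries outside $U$ do not change. In particular, every entry satisfies

$$
|p_l'-p_l|\le a,\qquad p_l'\ge(1-a)p_l. \tag{2}
$$

## 3 Extended Distributed Learning Automata

### 3.1 The algorithm

Each vertex carries an automaton whose actions are its outgoing edges, or its incident edges in the undirected case. In run $k=0,1,\dots$, automata fire (choose an edge) one at a time, each at most once. A fixed rule decides who fires next, which actions are offered, and when the run ends. The rule uses only the earlier part of that run and fresh randomness.

The chosen edges form a sub-graph $S_k$ with sampled weight $W_k$. Every automaton that fired applies (1) with rate $a_k$ and response

$$
R_k=\mathbf 1\{W_k\le T_k\},\qquad T_k=\frac{W_0+\dots+W_{k-1}}{k}.
$$

The initial threshold $T_0$ is arbitrary. In [8] the rate is constant. We omit the stopping rule, since the question is asymptotic.

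Let $\mathcal F_k$ be the history before run $k$. Fix a sub-graph $s^*$ and put

$$
q_k=P(S_k=s^*\mid\mathcal F_k).
$$

Theorem 1 of [8] states that $q_k\to1$ almost surely if $s^*$ is optimal. The accompanying explanation and proof aim at the weaker statement that $P(q_k\to1)\to1$ as $a\to0$.

### 3.2 The two hypotheses

**Target actions.** We say that $s^*$ has *target actions* if there are a set $M$ of automata and an action $u_m$ for each $m\in M$ with the following properties.

- As long as all choices in a run have been targets, any automaton that fires belongs to $M$ and is offered its target.
- A run in which all choices are targets produces $s^*$.

For a path, the target at a vertex is the next edge. For a spanning tree, if one fixed vertex makes no choice and all others fire, the targets are the tree edges pointing toward that vertex. The hypothesis is implicit in [8], where $q_k$ is identified with a product of action probabilities over the edges of $s^*$.

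We say that $m\in M$ *errs* if it is offered $u_m$ and chooses something else. If no automaton errs in run $k$, then $S_k=s^*$.

**Margin.** Fix $\gamma\in(0,1]$. Let $U_k^m$ be the set offered to $m$ in run $k$, taken to be empty if $m$ does not fire. Run $k$ *has margin* $\gamma$ if

$$
P(R_k=1\mid\mathcal F_k,\ U_k^m=U,\ m\text{ chooses }u_m)-P(R_k=1\mid\mathcal F_k,\ U_k^m=U,\ m\text{ errs})\ge\gamma \tag{3}
$$

for every $m\in M$ and every possible offer $U$ containing $u_m$ and another action. Whether run $k$ has margin $\gamma$ is determined by $\mathcal F_k$.

Condition (3) is the inequality $c_v^t(k)-c_u^t(k)>0$ asserted in the proof of [8, Lemma 2], with a uniform gap. It is required only on average over the competing actions.

## 4 Asymptotic Behavior of the Algorithm

Let $E_N$ be the event that every run $k\ge N$ has margin $\gamma$.

**Theorem 1.** *Suppose that $s^*$ has target actions. Let $n=|M|$, and let $\pi>0$ be the least initial probability of a target.*

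*(a) If $a_k=a$ is constant, then for every $N$,*

$$
P(q_k\to1)\ \ge\ P(E_N)-n\exp\!\left(-\frac{\gamma\pi(1-a)^N}{a}\right).
$$

*(b) If $a_k=1/(k+2)$, then $q_k\to1$ almost surely on $\bigcup_N E_N$.*

The proof has three stages: a martingale estimate, the moments of one update, and a sum over the automata. We use two textbook facts [2]. Bounded submartingales converge almost surely. Also, $P(B\mid\mathcal F_j)\to\mathbf 1_B$ almost surely for every $B\in\sigma(\bigcup_j\mathcal F_j)$, which is Lévy's zero-one law.

**Lemma 1.** *Let $X_k\in[0,1]$ and $\nu_k\ge0$ be adapted to $(\mathcal F_k)_{k\ge N}$, and let $(a_k)$ be a positive non-increasing sequence. Suppose that $\Delta_k=X_{k+1}-X_k$ satisfies*

$$
|\Delta_k|\le a_k,\qquad E[\Delta_k\mid\mathcal F_k]\ge\gamma a_k\nu_k,\qquad E[\Delta_k^2\mid\mathcal F_k]\le a_k^2\nu_k. \tag{4}
$$

*Then almost surely $X_k$ has a limit $X_\infty$ and $\sum a_k\nu_k<\infty$. Moreover, for every $b\ge0$,*

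$$
P(X_\infty\le b\mid\mathcal F_N)\le e^{-\gamma(X_N-b)/a_N}.
$$

*Proof.* The process is a bounded submartingale, so it converges. Summing its expected increments gives $\gamma E\sum a_k\nu_k\le1$.

Put $\lambda=\gamma/a_N$. Since $|\lambda\Delta_k|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$,

$$
E[e^{-\lambda\Delta_k}\mid\mathcal F_k]\le1-\lambda a_k\nu_k(\gamma-\lambda a_k)\le1.
$$

Hence $E[e^{-\lambda X_\infty}\mid\mathcal F_N]\le e^{-\lambda X_N}$, and Markov's inequality gives the bound. ∎

For $m\in M$, let $X_k^m$ be the entry of $u_m$ in the vector of $m$ before run $k$. Let $r_k^m=P(m\text{ errs in run }k\mid\mathcal F_k)$.

**Lemma 2.** *In a run with margin $\gamma$, the inequalities (4) hold for $X_k=X_k^m$ and $\nu_k=X_k^mr_k^m$.*

*Proof.* The first inequality is (2). For the others, condition on $\mathcal F_k$ and on the offer $U_k^m$. Unless the offer contains both $u_m$ and another action, $\Delta_k=0$ and $m$ does not err.

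Otherwise, let $I$ indicate that $u_m$ is chosen, which happens with probability $x=X_k/K$. By (1), $\Delta_k=a_kKR_k(I-x)$. Writing $d^+$ and $d^-$ for the two probabilities in (3), the conditional moments are

$$
\begin{aligned}
E\Delta_k&=a_kKx(1-x)(d^+-d^-)\ \ge\ \gamma a_kX_k(1-x),\\
E\Delta_k^2&\le a_k^2K^2x(1-x)\ \le\ a_k^2X_k(1-x).
\end{aligned}
$$

Here $1-x$ is the conditional probability that $m$ errs. Now average over the offer. ∎

*Proof of Theorem 1.* Fix $N$ and $m$. From the first run $k\ge N$ that lacks the margin, freeze $X^m$ and set $\nu_k=0$. By Lemma 2, Lemma 1 applies to the frozen process, which agrees with $X^m$ on $E_N$. Thus, almost surely on $E_N$, the sequence $X_k^m$ converges and $\sum_k a_kX_k^mr_k^m<\infty$. Taking $b=0$ shows that the event $L_N^m=E_N\cap\{X_k^m\to0\}$ satisfies

$$
P(L_N^m\mid\mathcal F_N)\le e^{-\gamma X_N^m/a_N}. \tag{5}
$$

Let $g_k$ be the probability, given $\mathcal F_k$, that some automaton errs in run $k$. Then $1-q_k\le g_k\le\sum_m r_k^m$. On $E_N\setminus\bigcup_mL_N^m$ every $X_k^m$ has a positive limit, so almost surely on that event

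$$
\sum_k a_kg_k<\infty. \tag{6}
$$

(a) For a constant rate, (6) gives $q_k\to1$. By (2), $X_N^m\ge\pi(1-a)^N$. Summing (5) over $m$ completes the proof of (a).

(b) Now (2) gives $X_j^m\ge\pi/(j+1)\ge\pi a_j$. For $j\ge N$ we have $L_N^m\subseteq L_j^m$, so (5) yields

$$
P(L_N^m\mid\mathcal F_j)\le e^{-\gamma\pi}<1.
$$

By Lévy's law, $L_N^m$ is a null event. Hence (6) holds almost surely on $E_N$, and it remains to deduce $g_k\to0$.

The probability $1-g_k$ is a finite sum, with fixed coefficients, of products of ratios $X_k^m/K$ in which $K\ge X_k^m$. These denominators stay bounded away from zero along the trajectory. So (2) gives $|g_{k+1}-g_k|\le Ca_k$ for a finite random $C$, and

$$
|g_{k+1}^2-g_k^2|\le2Ca_kg_k+C^2a_k^2 .
$$

The right side is summable, so $g_k$ converges. Its limit is 0, by (6) and $\sum a_k=\infty$. ∎

The proof never uses how $R_k$ is computed. It therefore also covers maximization and the variance-aware threshold of [8]. For the running mean $T_k$, the event $E_N$ can be removed from the statement.

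**Corollary 1.** *Suppose that $s^*$ has target actions. Let $J$ be an open interval containing the mean weight of every sub-graph that a run can produce, and suppose that run $k$ has margin $\gamma$ whenever $T_k\in J$. Then $P(q_k\to1)\to1$ as the constant rate tends to 0. For $a_k=1/(k+2)$, we have $q_k\to1$ almost surely.*

*Proof.* For each sub-graph $s$, draw its successive sample weights in advance. Let $Y_s(j)$ be the sum of the first $j$ of them, minus $j\mu_s$. Then $T_k$ differs from a convex combination of the $\mu_s$ by at most

$$
\varepsilon_k=\frac1k\sum_s\max_{j\le k}|Y_s(j)|.
$$

This sequence does not depend on the rates, and it tends to 0 almost surely by the strong law of large numbers. Hence $P(E_N)\to1$ as $N\to\infty$, uniformly in the rates. Apply Theorem 1, in case (a) letting first $a\to0$ and then $N\to\infty$. ∎

**Remark.** Here are two cases in which the hypothesis can be checked from the weight distributions.

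1. Suppose the graph consists of internally disjoint directed paths from the source to the destination. Only the source has a choice. It suffices that, for all $t\in J$, the probability of a weight at most $t$ is larger for $s^*$ than for every other path by at least $\gamma$.
2. In an acyclic graph with one sink, let every other vertex choose an outgoing edge, which produces a spanning tree directed to the sink. Suppose the weights are independent and exponential, with a unique edge of least mean at each vertex. For any fixed choices elsewhere, switching to that edge strictly increases $P(W\le t)$ for all $t>0$. Take $J$ with compact closure in $(0,\infty)$. Continuity gives a margin, so Corollary 1 applies to the optimal tree.

## 5 Counterexamples

### 5.1 Stochastic shortest path: the margin cannot be dropped

Take a source $v_s$, a destination $v_d$, and vertices $h,w_1,\dots,w_{10}$, with the following edges and uniform initial probabilities.

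| Edge | Weight |
|---|---|
| $v_s\to v_d$ | 2 with probability $9/10$, otherwise 3 |
| $v_s\to h$, and each $h\to w_i$ | $1/2$ |
| $w_1\to v_d$ | 1 |
| $w_i\to v_d$ for $i\ge2$ | 2 |

The unique optimal path $s^*=(v_s,h,w_1,v_d)$ always weighs 2, and no path ever weighs less.

**Proposition 1.** *On this graph, $P(q_k\to1)\to0$ as the constant rate tends to 0. Moreover, $P(q_k\to1)\le1-9/2000$ for every sequence of rates.*

*Proof.* Let $x_k$ and $y_k$ be the probabilities of the actions $v_s\to h$ and $h\to w_1$. Put $Z_k=x_k+y_k$, so that $Z_0=3/5$. Since $q_k=x_ky_k$, we have $q_k\le1/9$ whenever $Z_k\le2/3$.

Let $D_N$ be the event that both weights 2 and 3 occur in the first $N$ runs. On $D_N$ we have $2<T_k<3$ for all $k\ge N$, so exactly the runs of weight 2 are rewarded. Drop the index $k$. In such a run, $Z$ rises by $a(2-Z)$ with probability $xy$, falls by $ax$ with probability $\frac9{10}(1-x)$, and otherwise stays fixed.

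If $Z\le2/3$, then $1-x\ge\frac13+y$ and $y\le\frac23$. Therefore

$$
\begin{aligned}
E[\Delta Z\mid\mathcal F_k]&=ax\Bigl[y(1-y)-(1-x)\bigl(\tfrac9{10}-y\bigr)\Bigr]\le ax\Bigl[\tfrac{13}{30}y-\tfrac3{10}\Bigr]\le-\frac{ax}{90},\\
E[(\Delta Z)^2\mid\mathcal F_k]&\le a^2(4xy+x^2)\le4a^2x.
\end{aligned}
$$

Freeze $Z$ at the first time $k\ge N$ at which it exceeds $2/3$.

For a constant rate, apply Lemma 1 on $D_N$ to $X=1-Z/2$, with $\gamma=1/180$, $b=2/3$, and $\nu_k=x_k$ until freezing and 0 afterward. By (2), $X_N\ge7/10-Na$. Hence

$$
P(q_k\to1)\le P(D_N^c)+\exp\!\left(-\frac{1/30-Na}{180a}\right).
$$

Under the initial probabilities the two weights are equally likely, so $P(D_N^c)\to2^{1-N}$ as $a\to0$. The exponential term tends to 0. Since $N$ is arbitrary, the first assertion follows.

Now let the rates be arbitrary. With probability at least $\frac14\cdot2\cdot\frac9{10}\cdot\frac1{10}=\frac9{200}$, the first two runs use the direct edge and show both weights. Then $D_2$ holds and $Z_2\le3/5$. The frozen process is a non-negative supermartingale, so it exceeds $2/3$ with conditional probability at most $(3/5)/(2/3)=9/10$. Convergence thus fails with probability at least $9/2000$. ∎

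On $D_N$ the optimal path is rewarded with probability 1, and every other path with probability at most $9/10$. So even the condition $d_i>d_j$ on whole sub-graphs, used in [8, Lemma 3], does not rescue the claim. The margin fails at the source, where the optimal edge is rewarded only with probability $y_k$.

### 5.2 Stochastic minimum spanning tree: targets cannot be dropped

For spanning trees, [8, Table 1] chooses the root uniformly and fires the next automaton at random among the active ones. We take this second choice to be uniform as well.

Consider a triangle in which edges $12$ and $23$ weigh 1 and edge $13$ weighs 2. With probability $1/3$ the root is vertex 2. It chooses the edge to some neighbor $j$, and with probability $1/2$ that neighbor fires next. The chosen edge is now disabled, so $j$ must take edge $13$. Thus $q_k\le5/6$ for all $k$, whatever the probability vectors and rewards may be.

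### 5.3 A constant rate does not give almost sure convergence

Take two internally disjoint paths, each of weight 2 or 3. Let weight 2 have probability $3/4$ on $s^*$ and $1/4$ on the other path. Corollary 1 applies with $J=(2,3)$ and $\gamma=1/2$. Nevertheless every constant rate fails with positive probability, by the argument of [6, Proposition 4].

Draw the weights of the worse path in advance, and let $\xi_k\le1/2$ be the probability of $s^*$ before run $k$ if only the worse path has been chosen. After run 0, each weight 2 is rewarded and multiplies $\xi_k$ by $1-a$. By the strong law, $\sum\xi_k<\infty$ almost surely. The probability that $s^*$ is never chosen is therefore $E\prod_k(1-\xi_k)>0$, and on that event $q_k\to0$.

## 6 Conclusion

Optimality of a sub-graph does not make the eDLA algorithm converge to it, however small the learning rate. Convergence does follow when each automaton has one target action that keeps a uniform advantage in reward probability. If that advantage holds from the start, a constant rate $a$ fails with probability at most $ne^{-\gamma\pi/a}$. If it holds eventually, the rate $1/(k+2)$ gives the almost sure conclusion stated in [8].
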